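\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the limit theorem for the truncated\\ Cram\'er--von Mises test of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kalemkerian showed that a truncated Cram\'er--von Mises statistic, weighted by the reciprocal of the normal density and suitably centred, converges to the Shapiro--Wilk limit law shifted by an undetermined constant.
We derive this theorem from the central limit theorem, one covariance inequality and the mean value theorem.
The proof needs no coupling, no weighted uniform convergence of the empirical process and no formula for the law of a standardised sample.
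It also shows that the undetermined constant is zero.
\end{abstract}

\section{Definitions and notation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $v:=\Phi(1-\Phi)$ and $a_n:=\Phi^{-1}(1-1/n)$. We take $n\ge7$, so that $a_n\ge1$. An iid sample $X_1,\dots,X_n$ has empirical distribution function $F_n$, mean $\overline X_n$ and variance $S_n^2:=\frac1n\sum_i(X_i-\overline X_n)^2$. Its ordinary and standardised empirical processes are
\[
b_n(x):=\sqrt n\,\bigl(F_n(x)-\Phi(x)\bigr),\qquad
\widehat b_n(x):=\sqrt n\,\bigl(F_n(\overline X_n+S_nx)-\Phi(x)\bigr).
\]
The letter $b$ denotes a $\Phi$-Brownian bridge, that is, a continuous centred Gaussian process with $\E\,b(s)b(t)=\Phi(s)(1-\Phi(t))$ for $s\le t$. Thus $\E\,b^2(x)=v(x)$. The statistic under study is
\[
T_n:=\int_{-a_n}^{a_n}\frac{\widehat b_n^2(x)-v(x)}{\varphi(x)}\,dx.
\]
Integrals without limits are over $\R$. For a function $f$ and $M>0$ we set
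\[
Q_M(f):=\int_{-M}^{M}\frac{f^2(x)-v(x)}{\varphi(x)}\,dx,\qquad
A(f):=-\int f(x)\,dx,\qquad B(f):=-\int xf(x)\,dx,
\]
\[
L_M(f):=Q_M(f)-A(f)^2-B(f)^2.
\]
Integration by parts gives $A(f)=\int x\,df(x)$ and $B(f)=\frac12\int x^2\,df(x)$ when $f=b$, and also when $f=b_n$ for a normal sample. Finally, $\|U\|_2:=(\E\,U^2)^{1/2}$ for a random variable $U$.

\section{Introduction}

The purpose of this note is to give a short and self-contained proof of the main theorem of Kalemkerian (2017a), which describes the limit law of $T_n$ for normal samples.

For Cram\'er--von Mises statistics with estimated parameters and moderate weights, the limit theory goes back to Kac, Kiefer and Wolfowitz (1955) and Durbin (1973). One linearises the empirical process in the estimators and applies the continuous mapping theorem. This is now often done in a Hilbert space; see Ebner and Henze (2020). The weight $1/\varphi$ is too heavy for that argument alone, because $\int v/\varphi=\infty$ and a divergent centring is required.

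The same difficulty arises for tests of Shapiro--Wilk type, whose limit law was found by de Wet and Venter (1972). Related quadratic forms were studied by de Wet and Venter (1973), and by Gregory (1977), who obtained a tail-sensitive test of normality from the theory of degenerate $U$-statistics. Del Barrio et al.\ (1999) expressed the limit law through a Brownian bridge, defining the centred integral as a limit in $L^2$. Del Barrio, Gin\'e and Utzet (2005) gave an elementary derivation for statistics built on the quantile process.

For $T_n$ itself, the only proof we know is that of Kalemkerian (2017a). It consists of twelve lemmas and three propositions. It uses the Skorokhod construction, a weighted convergence theorem of Shorack and Wellner (1982), and the asymptotics of $\int_{-a_n}^{a_n}\E\,\widehat b_n^2/\varphi$, which come from a separate paper on self-normalised Gaussian samples (Kalemkerian, 2017b). The limit is obtained up to an additive constant $c$, which is estimated by simulation.

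Section 3 explains why these tools can be avoided. Section 4 contains the whole proof, and Section 5 concludes. The Appendix concerns a factor $1/2$ that is missing from the printed statement of the original theorem.

\section{Aims and Approach}

We keep two standard devices that also appear in the original proof. One is to split the integral at a fixed level and bound the tails in mean square. The other is to linearise in $\overline X_n$ and $S_n$. The savings come from two observations.

First, the truncation makes the empirical process as easy to handle as the bridge. For $s\le t$ and $p=1-\Phi(t)$, the covariance of $b_n^2(s)$ and $b_n^2(t)$ has a Gaussian part, at most $2p^2$, and a remainder, at most $p/n$. The condition $t\le a_n$ says exactly that $1/n\le p$, so the remainder needs no analysis of its own. A single inequality then both constructs the limit and controls the tails uniformly in $n$.

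Second, we remove the estimated parameters \emph{before} centring. After linearisation, the uncentred integrand is nonnegative and has bounded expectation, and the range of integration has length $O(\sqrt{\ln n})$. The errors in the process, in the weight and in the end points are all smaller than a negative power of $n$, so Markov's inequality disposes of them together. No expectation of $\widehat b_n^2$, or of $b_n^2$ at a random point, ever appears. Those expectations were the source of the unknown constant.

The only limit theorem we quote is the central limit theorem, in the following form (van der Vaart and Wellner, 1996, Section 1.8). If $\xi_1,\xi_2,\dots$ are iid centred random elements of a separable Hilbert space and $\E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in law to the centred Gaussian element with the covariance of $\xi_1$.

\section{Asymptotic distribution of the statistic}

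\begin{theorem}
The limit $Y:=\lim_{M\to\infty}Q_M(b)$ exists in $L^2$; we write it as an integral over $\R$. If $X_1,X_2,\dots$ are iid $N(\mu,\sigma^2)$ with $\sigma>0$, then $T_n$ converges in law to
\[
L:=\int\frac{b^2(x)-\E\,b^2(x)}{\varphi(x)}\,dx-\Bigl(\int x\,db(x)\Bigr)^2-\Bigl(\frac12\int x^2\,db(x)\Bigr)^2.
\]
\end{theorem}

This is Theorem 1 of Kalemkerian (2017a), with the additional information that $c=0$. The factor $\frac12$ is omitted from the statement printed there, but it is present in that paper's proof (Lemma 5 and Proposition 2). The Appendix shows that it cannot be omitted.

The statistic does not depend on location and scale, so we take $\mu=0$ and $\sigma=1$. Define $R_n$ by
\[
T_n=L_{a_n}(b_n)+R_n.
\]
Proposition 1 treats the first term and Proposition 2 the second. Together with Slutsky's lemma they prove the theorem.

We use Mills' inequality, $1-\Phi(x)\le\int_x^\infty (y/x)\varphi(y)\,dy=\varphi(x)/x$ for $x>0$. Since also $v\le1/4\le2\varphi$ on $[-1,1]$, it gives
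\begin{equation}\label{basic}
\E\,b_n^2(x)=v(x)\le2\varphi(x)\quad(x\in\R),\qquad a_n^2\le2\ln n.
\end{equation}

\begin{lemma}
Let $0<M\le N$. The inequality $\|Q_N(f)-Q_M(f)\|_2\le4/M$ holds for $f=b$, and it holds for $f=b_n$ provided that $N\le a_n$.
\end{lemma}

\begin{proof}
Let $M\le s\le t\le N$, $p:=1-\Phi(t)$ and $r:=\Phi(s)p\le p$. We claim that
\begin{equation}\label{cov}
\Cov\bigl(f^2(s),f^2(t)\bigr)\le3p^2.
\end{equation}
For the Gaussian process $b$ this covariance is $2r^2$. For $b_n$, put $\xi:=1_{\{X_1\le s\}}-\Phi(s)$ and $\eta:=1_{\{X_1\le t\}}-\Phi(t)$, so that $\E\,\xi\eta=r$ and $\E\,\xi^2\eta^2\le\E\,\eta^2\le p$. Expand $b_n^2(s)b_n^2(t)$ as a sum over four indices. A term in which some index occurs only once has mean zero, and hence
\[
\E\,b_n^2(s)b_n^2(t)=\frac{n-1}{n}\bigl(v(s)v(t)+2r^2\bigr)+\frac1n\E\,\xi^2\eta^2
\le v(s)v(t)+2p^2+\frac pn.
\]
As $t\le a_n$, we have $1/n\le p$, which proves (\ref{cov}).

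By Fubini's theorem, (\ref{cov}) and Mills' inequality,
\begin{align*}
\E\Bigl(\int_M^N\frac{f^2(x)-v(x)}{\varphi(x)}\,dx\Bigr)^2
&\le6\int_M^\infty\frac1{\varphi(s)}\int_s^\infty\frac{(1-\Phi(t))^2}{\varphi(t)}\,dt\,ds\\
&\le6\int_M^\infty\frac{1-\Phi(s)}{s^2\varphi(s)}\,ds
\le6\int_M^\infty\frac{ds}{s^3}=\frac3{M^2}.
\end{align*}
The integral over $[-N,-M]$ has the same law by symmetry, and $2\sqrt3<4$.
\end{proof}

\begin{proposition}
The limit $Y$ exists in $L^2$, and $L_{a_n}(b_n)$ converges in law to $L$.
\end{proposition}

\begin{proof}
By Lemma 1, $Q_M(b)$ is Cauchy in $L^2$ as $M\to\infty$. So $Y$ exists, and $\|L-L_M(b)\|_2=\|Y-Q_M(b)\|_2\le4/M$.

Since $\int(1+x^4)v(x)\,dx<\infty$, the central limit theorem shows that $b_n$ converges in law to $b$ in $L^2(\R,(1+x^4)\,dx)$. On this space $A$ and $B$ are continuous by the Cauchy--Schwarz inequality, and $Q_M$ is continuous because $1/\varphi$ is bounded on $[-M,M]$. Hence $L_M(b_n)$ converges in law to $L_M(b)$ for each fixed $M$. If $h$ is bounded and $1$-Lipschitz and $a_n\ge M$, Lemma 1 gives
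\[
\bigl|\E\,h(L_{a_n}(b_n))-\E\,h(L)\bigr|\le\bigl|\E\,h(L_M(b_n))-\E\,h(L_M(b))\bigr|+\frac8M.
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proposition}
$R_n\to0$ in probability.
\end{proposition}

\begin{proof}
The variables
\[
A_n:=A(b_n)=\sqrt n\,\overline X_n,\qquad B_n:=B(b_n)=\frac1{2\sqrt n}\sum_{i=1}^n(X_i^2-1)
\]
satisfy $\E A_n^2=1$ and $\E B_n^2=1/2$. Put
\[
\ell_n(t):=A_n+B_nt,\qquad G_n(t):=\frac{\bigl(b_n(t)+\ell_n(t)\varphi(t)\bigr)^2}{\varphi(t)}.
\]
By (\ref{basic}), $\E\,G_n(t)\le3\bigl(2+(1+t^2/2)\varphi(t)\bigr)\le9$ for all $n$ and $t$.

Let $\varepsilon_n:=n^{-1/3}$ and $x:=(t-\overline X_n)/S_n$. All $O_P$ terms below are uniform in $|t|\le2a_n$. From $S_n^2=1+2B_n/\sqrt n-A_n^2/n$ we get $S_n=1+B_n/\sqrt n+O_P(1/n)$. Therefore
\[
\sqrt n\,(t-x)=\frac{\sqrt n\,\bigl(\overline X_n+(S_n-1)t\bigr)}{S_n}=\ell_n(t)+O_P(a_n/\sqrt n)=O_P(a_n),
\]
and, uniformly for $y$ between $x$ and $t$,
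\begin{equation}\label{ratio}
\varphi(y)/\varphi(t)=e^{(t-y)(t+y)/2}=1+O_P(a_n^2/\sqrt n).
\end{equation}
Since $a_n^3/\sqrt n=o(\varepsilon_n)$ by (\ref{basic}), the mean value theorem yields
\[
\widehat b_n(x)=b_n(t)+\sqrt n\,\bigl(\Phi(t)-\Phi(x)\bigr)=b_n(t)+\ell_n(t)\varphi(t)+O_P(\varepsilon_n)\varphi(t).
\]
Square this, and use $|b_n+\ell_n\varphi|=\sqrt{\varphi\,G_n}\le1+G_n$ and (\ref{ratio}) with $y=x$. The result is
\begin{equation}\label{integrand}
\frac{\widehat b_n^2(x)}{S_n\varphi(x)}=G_n(t)+O_P(\varepsilon_n)\bigl(1+G_n(t)\bigr).
\end{equation}

Now integrate (\ref{integrand}) in $t$ between the end points $\overline X_n\pm S_na_n$, noting that $dt=S_n\,dx$. These points differ from $\pm a_n$ by $O_P(a_n/\sqrt n)$, and so by at most $\varepsilon_n$ with probability tending to one. On that event,
\[
\Bigl|\int_{-a_n}^{a_n}\frac{\widehat b_n^2}{\varphi}-\int_{-a_n}^{a_n}G_n\Bigr|
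\le\int_{\{t:\,||t|-a_n|\le\varepsilon_n\}}G_n+O_P(\varepsilon_n)\int_{-2a_n}^{2a_n}(1+G_n).
\]
Both domains on the right are deterministic, and $\E\,G_n\le9$. By Markov's inequality the right side is $O_P(\varepsilon_na_n)=o_P(1)$. Subtracting the centring and expanding the square in $G_n$, we obtain
\[
T_n=Q_{a_n}(b_n)+\int_{-a_n}^{a_n}\bigl(2\ell_nb_n+\ell_n^2\varphi\bigr)+o_P(1).
\]
Extending the last integral to $\R$ changes it by $o_P(1)$, because $A_n$ and $B_n$ are $O_P(1)$ and $\E|b_n|\le\sqrt{2\varphi}$. Finally,
\[
\int\ell_nb_n=-A_n^2-B_n^2,\qquad\int\ell_n^2\varphi=A_n^2+B_n^2,
\]
so $T_n=Q_{a_n}(b_n)-A_n^2-B_n^2+o_P(1)=L_{a_n}(b_n)+o_P(1)$.
\end{proof}

This completes the proof of Theorem 1. In the form $L=Y-(\int b(x)\,dx)^2-(\int xb(x)\,dx)^2$, the limit is exactly the Shapiro--Wilk limit of del Barrio et al.\ (1999), after the substitution $u=\Phi(x)$. The value $c=0$ agrees with the simulated values in Table 2 of Kalemkerian (2017a), all of which are below $0.03$ in absolute value.

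\section{Conclusions}

The limit law of the truncated Cram\'er--von Mises statistic follows from the covariance bound (\ref{cov}) and the pointwise expansion (\ref{integrand}), and it contains no additive constant. The proof uses only two properties of the end points, namely $a_n\to\infty$ and $1-\Phi(a_n)\ge1/n$. Hence the same limit holds for every deterministic truncation that tends to infinity and does not exceed $\Phi^{-1}(1-1/n)$.

\section{Appendix. The factor $1/2$}

This appendix is not used in the proof. Put $Z_1:=A(b)$ and $Z_2:=B(b)$, so that $L=Y-Z_1^2-Z_2^2$. Read literally, the statement in Kalemkerian (2017a) gives the limit $L-3Z_2^2+c$. We check that no choice of $c$ gives this variable the law of $L$.

The centred Gaussian vector $(b(x),Z_1,Z_2)$ has the covariance of $(1_{\{X\le x\}},X,X^2/2)$ with $X$ standard normal. Thus $Z_1$ and $Z_2$ are independent, $\Var Z_2=1/2$, and $\Cov(b(x),Z_2)=-x\varphi(x)/2$. Since $Q_M(b)\to Y$ in $L^2$,
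\[
\Cov(Y,Z_2^2)=\int\frac{2\,(x\varphi(x)/2)^2}{\varphi(x)}\,dx=\frac12=\Var(Z_2^2).
\]
Hence $\Cov(L,Z_2^2)=0$, and $\Var(L-3Z_2^2+c)=\Var L+9/2\ne\Var L$.

\section{References}

\begin{enumerate}
\item del Barrio, E., Cuesta-Albertos, J. A., Matr\'an, C. and Rodr\'iguez-Rodr\'iguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. \textit{Ann. Statist.} 27, 1230--1239.

\item del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. \textit{Bernoulli} 11, 131--189.

\item Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \textit{Ann. Statist.} 1, 279--290.

\item Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. arXiv:2004.07332.

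\item Gregory, G. G. (1977). Large sample theory for $U$-statistics and tests of fit. \textit{Ann. Statist.} 5, 110--123.

\item Kac, M., Kiefer, J. and Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. \textit{Ann. Math. Statist.} 26, 189--211.

\item Kalemkerian, J. (2017a). A truncated Cram\'er--von Mises test of normality. arXiv:1709.06230.

\item Kalemkerian, J. (2017b). An integral formula for the distribution of self-normalized Gaussian random samples. \textit{Comm. Statist. Theory Methods} 46, 4671--4685.

\item Shorack, G. R. and Wellner, J. A. (1982). Limit theorems and inequalities for the uniform empirical process indexed by intervals. \textit{Ann. Probab.} 10, 639--652.

\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

\item de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. \textit{South African Statist. J.} 6, 135--149.

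\item de Wet, T. and Venter, J. H. (1973). Asymptotic distributions for quadratic forms with applications to tests of fit. \textit{Ann. Statist.} 1, 380--387.
\end{enumerate}

\end{document}
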